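# The price of non-iterative model-free stochastic linear quadratic design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much iteration a data-driven stochastic linear quadratic (SLQ) design needs. We consider all designs that see their experiments only through sums of arbitrary statistics, using $k$ adaptive rounds and $b$ bits per sum. The lower bounds are worst-case over plants with $n$ states, in regimes where each experiment carries a polynomially weak signal.

Under additive noise, a single-step design that reaches accuracy $n^{-6}$ from polynomially many experiments needs $n^2/\operatorname{polylog}n$ bits. This is the size of a model, although the gain has only $n$ entries. For a fixed discount factor, one input, one-step runs and $b=n\log^4n$, the optimal number of experiments for accuracy $\varepsilon\ge n^{-6}$ is $n^{\Theta(\log(1/\varepsilon)/k)}$, provided that $k$ is at most a small multiple of $\min\{\log(1/\varepsilon),\log n/\log\log n\}$. Under multiplicative noise and with one-step runs, polynomial sample complexity in a fixed number $k$ of rounds forces nearly $n^{2+2/k}$ bits, which exceeds the size of the Q-function.

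## 1. Introduction

Reinforcement learning promises to find a controller without first describing the plant, and linear quadratic control is the standard test of that promise. Q-learning [4] and policy gradient methods [5] return to the data many times. Certainty equivalence reads the data once and needs few samples [6], but it builds a model. It is natural to want a method that is model-free, non-iterative and sample-efficient at the same time.

Convex duality offers a route to such a method. Lee and Hu [2] identified the Q-function with a Lagrange multiplier, and Farjadnasab and Babazadeh [3] learned it by one semidefinite program (SDP). Guo, Jiang and Zhang [1] carried this approach to additive noise. They average a matrix inequality over many short experiments and solve once, and they name multiplicative noise as the next target. Their averages, however, contain more numbers than the model does. Following Strehl et al. [7], we judge whether a method is model-free by the size of what it retains, and we ask whether the three properties can be combined.

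Existing lower bounds do not decide this. Tu and Recht [8] compare particular algorithms, and He et al. [9] study statistical limits. Han, Kostina and Hassibi [10] bound the bits needed in online control, with a lower bound that scales with the gain and an upper bound that scales with the model. Salgia and Chi [11] bound the communication rounds of federated Q-learning. Outside control, Kacham and Woodruff [12] prove that matrix recovery from $n^{2-\gamma}$ measurements per round takes $\Omega(\log n/\log\log n)$ rounds, for linear measurements at a fixed noise level. Dagan and Feldman [13] show that interaction is needed for linear classification when each sample is privatized or compressed separately. A Monte-Carlo design escapes both models: its statistics may be nonlinear functions of whole trajectories, and its noise falls as experiments are added.

This paper shows that in the worst case the three properties cannot be combined, and it quantifies what each further round buys. The lower bounds use one-step runs from polynomially small initial states. For additive noise they also hold for runs of length up to $2n$ with unit initial covariance, if the inputs are bounded and the discount factor is polynomially close to one. A single step with a model-sized sum needs only polynomially many experiments in these settings. The results are as follows.

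- With one input and $k$ fixed, accuracy $n^{-6}$ from polynomially many experiments requires $n^{1+1/k}/\operatorname{polylog}n$ bits (Theorem 1).
- In the range stated in the abstract, sums of about the size of the gain require $n^{\Omega(\log(1/\varepsilon)/k)}$ experiments. A primal–dual algorithm matches the order of this exponent and needs no stabilizing initial gain (Theorems 1 and 3).
- With multiplicative noise and $k$ fixed, polynomial sample complexity requires nearly $n^{2+2/k}$ bits. For a single step this is nearly $n^4$, the size of the full second-moment model (Theorem 2).

Section 2 defines the designs. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 combines them in two examples, and Section 6 concludes.

*Notation.* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\rho(\cdot)$ is the spectral radius. We write $[q]=\{1,\dots,q\}$ and $E_1=[I_n\ \ 0]^\top$. The rotation group $SO(d)$ and its powers carry Haar probability measure. All sets and maps are Borel, and $\log$ is the natural logarithm.

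## 2. Problem formulation and preliminaries

Consider the plant and cost
$$x_{\tau+1}=\Theta_\tau z_\tau+w_\tau,\qquad J=\mathbb E\sum_{\tau\ge0}r^\tau z_\tau^\top Wz_\tau,$$
where $z_\tau=\operatorname{col}(x_\tau,u_\tau)\in\mathbb R^{n+m}$ and $W=Q\oplus R$.

**Assumption 1.**

1. $m\le n$, $r\in[1/2,1)$ and $W\succeq I$.
2. $x_0\sim\mathcal N(0,\sigma^2I)$ with $0<\sigma\le1$, and $w_\tau\sim\mathcal N(0,I)$.
3. The matrices $\Theta_\tau$ share one Gaussian law, possibly degenerate. The variables $x_0,w_0,\Theta_0,w_1,\Theta_1,\dots$ are independent.

Only the law of $\Theta_\tau$ is unknown. For $F\succ0$, partitioned like $z$, put
$$\mathcal P(F)=F_{11}-F_{12}F_{22}^{-1}F_{12}^\top,\qquad \Pi(P)=\mathbb E[\Theta_0^\top P\Theta_0].$$
The matrix $H^*$ of the optimal Q-function, the value matrix $P^*$ and the optimal gain $L^*$ satisfy
$$H^*=W+r\Pi(P^*),\qquad P^*=\mathcal P(H^*),\qquad L^*=-(H^*_{22})^{-1}(H^*_{12})^\top.\tag{1}$$

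Let $\mathcal M(\kappa)$ be the class of plants for which (1) has a solution with $0\prec H^*\preceq\kappa I$. Let $\mathcal A(\kappa)$ be its subclass with additive noise only, that is, with $\Theta_\tau=[A\ \ B]$ constant. In both classes $H^*\succeq W$ and $I\preceq P^*\preceq\kappa I$.

A *run* consists of $N$ transitions from a fresh initial state. An *experiment* consists of at most $2n$ runs under a causal, possibly randomized, input law. Its *record* lists all its states and inputs.

**Definition 1.** A *$(k,b,l)$-design* works in $k$ rounds and performs at most $l\ge1$ experiments in total. In round $i$ it makes three choices, using only private randomness and the earlier sums $\pi_{<i}=(\pi_1,\dots,\pi_{i-1})$:

- new experiments, with their input laws;
- an abelian group of order at most $2^b$;
- for every old or new experiment $s$, a map $\phi_{i,s}$ from records to this group.

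It then receives
$$\pi_i=\sum_s\phi_{i,s}(\text{record of experiment }s).$$
After round $k$ it outputs a gain $\hat L$. It has *accuracy $\varepsilon$* on a class if $\|\hat L-L^*\|_F\le\varepsilon$ with probability at least $2/3$ for every plant in the class.

**Problem 1.** Determine the triples $(k,b,l)$ for which accuracy $\varepsilon$ is attainable.

**Remark 1.** An array of fixed-point accumulators is such a group, and no limit is placed on computation. Least-squares identification uses one round and $O(n^2)$ accumulators. The averaged inequality of [1] uses one round and $O(N^2n^2)$ accumulators. A policy gradient method uses $mn$ accumulators and one round per step.

**Remark 2.** Completing the square and using $\mathbb E[x_\tau x_\tau^\top]\succeq I$ for $\tau\ge1$ gives $J(L)-J(L^*)\ge\frac r{1-r}\|L-L^*\|_F^2$. The lower bounds therefore also apply to designs with excess cost at most $\varepsilon^2$.

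We need one published inequality and one elementary estimate.

**Lemma 1** ([19, Theorem 5.17]). Let $f:SO(d)^q\to\mathbb R$ be $1$-Lipschitz for the $\ell^2$-sum of the Frobenius metrics. Then for $a>0$,
$$\mathbb P(f\ge\mathbb Ef+a)\le e^{-(d-2)a^2/24}.$$

**Lemma 2.** Let $p$ real functions of a record have second moments at most $V\ge1$, and let $\delta,\alpha\in(0,1)$. One round with $l_0=\lceil4pV/(\alpha\delta^2)\rceil$ new experiments and $O(p\log l_0)$ bits finds all their means to within $\delta$, except with probability $\alpha$.

*Proof.* By Chebyshev's inequality, all sample means are within $\delta/2$ of the true means, except with probability $\alpha$. Divide each summand by $\delta$, round it to the nearest integer, and add modulo $2l_0^2+1$. Rounding contributes at most $\delta/2$ to each estimate. On the good event each integer sum has absolute value at most $l_0^2$, so its residue determines it. ∎

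## 3. Lower bounds for designs with few rounds

We hide a product of rotations in the optimal gain. Section 3.1 shows that a weak experiment can be simulated from only a few of the rotations. Section 3.2 bounds what sums of such simulations reveal. Sections 3.3 and 3.4 construct the plants.

### 3.1. Problem reformulation

Fix integers $h\ge1$ and $t\ge0$, and put $K=kh+1$. Define the windows $I_i=\{(i-1)h+1,\dots,ih\}$ for $i\in[k]$. For a fixed unit vector $\mathbf e\in\mathbb R^d$ and $U=(U_1,\dots,U_K)\in SO(d)^K$, put
$$v(U)=U_K\cdots U_1\mathbf e.$$

**Problem 2 (Chain problem).** Find functions of $U$ of the form
$$\pi_i=\sum_{T\subseteq I_i,\ |T|\le t}g_{i,T}\bigl(\pi_{<i},(U_j)_{j\in T},(U_j)_{j\notin I_i}\bigr),\qquad i\in[k],\tag{2}$$
and a function $\hat v$ of $(\pi_1,\dots,\pi_k)$, such that $\|\hat v-v(U)\|\le1/4$ on a set of measure at least $1/2$. The $i$th sum is taken in an abelian group of order at most $2^b$ determined by $\pi_{<i}$.

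**Definition 2.** A family of plants indexed by $U\in SO(d)^K$ is an *$(\eta,\lambda)$-chain*, where $0<\eta<1$ and $\lambda>0$, if the following conditions hold.

1. A fixed list of $d$ entries of $L^*$ equals $-\lambda v(U)$.
2. The coordinates of the next state split into groups $0,\dots,K$ that are independent given $(x,u)$. The law of group $0$ does not depend on $U$. The law of group $j\ge1$ depends on $U$ only through $U_j$.
3. There are a set $\mathcal X$ and probability kernels $\nu_j$, all independent of $U$, such that for $x\in\mathcal X$ the law of group $j\ge1$ dominates $(1-\eta)\nu_j(\cdot\mid x,u)$.
4. Under every permitted input law, a run has $x_0,\dots,x_{N-1}\in\mathcal X$, except with probability at most $Ne^{-n}$.

**Proposition 1.** Suppose that a $(k,b,l)$-design has accuracy $\lambda/4$ on an $(\eta,\lambda)$-chain, and that
$$l(2nNK\eta)^{t+1}+2nNl\,e^{-n}\le1/6.\tag{3}$$
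Then Problem 2 has a solution.

*Proof.* By condition 1, the design estimates $v(U)$ to within $1/4$ with probability at least $2/3$. We simulate its data as follows.

Attach an independent flag, raised with probability $\eta$, to each group $j\ge1$ in each of the $2nN$ possible transitions of each of the $l$ possible experiments. Suppose that $x\in\mathcal X$. If the flag is down, draw group $j$ from $\nu_j$. If it is raised, draw the group from
$$\eta^{-1}\bigl(\text{true law}-(1-\eta)\nu_j\bigr).$$
Draw group $0$ from its true law. For $x\notin\mathcal X$, use any transition law independent of $U$. Realize every draw as a function of an independent uniform variable.

The simulation has the true law until a transition starts outside $\mathcal X$. That event has probability at most $2nNle^{-n}$. Next, omit from all sums every experiment with more than $t$ raised flags. Such an experiment exists with probability at most $l(2nNK\eta)^{t+1}$. By (3), the modified design succeeds with probability at least $1/2$ for every $U$.

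By Fubini's theorem, we can fix all flags and all other randomness so that it succeeds on a set of $U$ of measure at least $1/2$. Each record available in round $i$ now depends only on $\pi_{<i}$ and on those $U_j$ that have a raised flag in that experiment. Group the retained experiments by the set $T$ of their flagged indices in $I_i$. The partial sums are the functions $g_{i,T}$ of (2). ∎

### 3.2. A lower bound for the chain problem

Call a matrix a *frame* if its columns are orthonormal. The next lemma multiplies the number of nearly orthogonal vectors by $q$, while keeping the rotations inside a prescribed set.

**Lemma 3.** Let $d\ge4$, and let $O$ be a $d\times M$ frame with $qM\le d$. Let $\mathcal Y$ be a probability space, and let $\mathcal T\subseteq SO(d)\times\mathcal Y$ have measure at least $e^{-S}$. Then there are rotations $U^1,\dots,U^q$ and a $d\times qM$ frame $O'$ such that
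$$\mathcal T'=\{Y:(U^a,Y)\in\mathcal T\text{ for all }a\in[q]\}$$
has measure at least $e^{-qS-1}$, and
$$\bigl\|[U^1O\ \cdots\ U^qO]-O'\bigr\|_F\le\frac{qM}{\sqrt d}+7\sqrt{\frac{qS+1}{d}}.\tag{4}$$

*Proof.* Draw the $U^a$ independently, and let $\chi\in[0,1]$ be the measure of $\mathcal T'$. Fubini's theorem and Jensen's inequality give $\mathbb E\chi\ge e^{-qS}$.

Put $G=[U^1O\ \cdots\ U^qO]$, and let $f$ be its Frobenius distance from the set of frames. Then $f$ is $1$-Lipschitz in $(U^1,\dots,U^q)$. If $s_i$ are the singular values of $G$, then
$$f^2=\sum_i(s_i-1)^2\le\sum_i(s_i^2-1)^2=\|G^\top G-I\|_F^2.$$
The diagonal blocks of $G^\top G-I$ vanish, and every other entry has mean square $1/d$. Hence $\mathbb Ef\le qM/\sqrt d$.

Since $(d-2)/24\ge d/48$, Lemma 1 shows that $f$ exceeds the right side of (4) with probability at most $e^{-qS-1}$. The integral of $\chi$ over the complementary event is therefore at least
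$$e^{-qS}-e^{-qS-1}>e^{-qS-1}.$$
Some point of that event has both required properties. ∎

**Proposition 2.** Let $q\ge2$ be an integer with $q^K\le d/400$, and put $D=\sum_{j\le t}\binom hjq^j$. If Problem 2 has a solution, then
$$2+\frac{kbD}{q^h}\ge\frac{d}{(28K)^2}.\tag{5}$$

*Proof.* Let $\Lambda$ be the left side of (5), and let $\mathcal G$ be the set on which the solution succeeds. We choose $q$ candidates $U_j^1,\dots,U_j^q$ for each rotation in turn. For a word $\mathbf a\in[q]^j$, write $U^{\mathbf a}=(U_1^{a_1},\dots,U_j^{a_j})$. Let $V_j$ be the $d\times q^j$ matrix with columns $U_j^{a_j}\cdots U_1^{a_1}\mathbf e$.

After step $j$ we will have a set $\mathcal T_j\subseteq SO(d)^{K-j}$ of measure at least $e^{-S_j}$, with three properties.

- **(a)** $(U^{\mathbf a},Y)\in\mathcal G$ for all $\mathbf a\in[q]^j$ and $Y\in\mathcal T_j$.
- **(b)** For $i\in[k]$ with $ih\le j$, the value $\pi_i(U^{\mathbf a},Y)$ on these pairs depends only on $a_1,\dots,a_{ih}$.
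- **(c)** $\|V_j-O_j\|_F\le\delta_jq^{j/2}$ for some frame $O_j$.

Start with $\mathcal T_0=\mathcal G$, $S_0=1$, $O_0=\mathbf e$ and $\delta_0=0$.

*Choosing the candidates.* At step $j$, apply Lemma 3 to $\mathcal T_{j-1}$ and $O_{j-1}$. This gives the candidates, a frame $O_j$ and a set $\mathcal T_j$, with $S_j=qS_{j-1}+1$. Property (a) and the earlier instances of (b) persist, because $(U_j^a,Y)\in\mathcal T_{j-1}$ for $Y\in\mathcal T_j$. Rotations preserve the Frobenius norm, so (4) gives (c) with
$$\delta_j=\delta_{j-1}+\sqrt{\frac{q^j}{d}}+7\sqrt{\frac{qS_{j-1}+1}{d\,q^j}}.\tag{6}$$

*Fixing the sums of a round.* If $j=ih$ with $i\in[k]$, we shrink $\mathcal T_j$ further. By (b), $\pi_{<i}$ depends only on the first $(i-1)h$ letters. Thus $g_{i,T}$ depends only on those letters, the letters in $T$, and $Y$.

For each $Y$, list its values over all sets $T$ and all choices of these letters. The list has $q^{j-h}D$ entries. Each entry lies in a group of order at most $2^b$ that does not depend on $Y$. By (2), the list determines $\pi_i(U^{\mathbf a},Y)$ for all $q^j$ words.

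Keep the part of $\mathcal T_j$ on which the list takes its most likely value. This establishes (b) for round $i$ and increases $S_j$ by at most $bDq^{j-h}$.

*Adding the errors.* There are $k$ such increases, so throughout the construction
$$\frac{S_j}{q^j}\le1+\sum_{i\ge1}q^{-i}+\frac{kbD}{q^h}\le\Lambda.$$
Summing (6) and using $q^K\le d/400$ gives
$$\delta_K\le\frac1{20(1-2^{-1/2})}+7K\sqrt{\Lambda/d}\le\frac15+7K\sqrt{\Lambda/d}.\tag{7}$$

*Comparing ranks.* The set $\mathcal T_K$ has positive measure in a one-point space. By (a), the solution therefore succeeds on all $q^K$ words. Let $\hat V$ be the matrix of its outputs, so that $\|\hat V-V_K\|_F\le q^{K/2}/4$.

By (b), the output ignores the last letter. Hence $\hat V$ has rank at most $q^{K-1}$, and its distance from the frame $O_K$ is at least $(q^K-q^{K-1})^{1/2}\ge q^{K/2}/\sqrt2$. It follows that
$$\delta_K\ge\frac1{\sqrt2}-\frac14>\frac9{20}.$$
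Together with (7), this gives $7K\sqrt{\Lambda/d}\ge1/4$, which is (5). ∎

**Remark 3.** Listing the messages for every partial view is the simultaneous-message argument of Babai, Gál, Kimmel and Lokam [14]; see also [15]. Duplicating coordinates by convexity goes back to Babai, Nisan and Szegedy [16]. Viola and Wigderson [17] prove bounds with exponents of order $1/k$ for multiparty pointer jumping, and parties that each see a few inputs appear in [18]. The splitting in Proposition 1 is Doeblin's. The additional ingredients here are the reduction from Monte-Carlo sums and the growth of an almost orthonormal family inside a set of exponentially small measure. The latter allows $b$ to exceed the dimension of the vector being followed.

### 3.3. Systems with additive noise

Let $d=\lfloor n/(K+1)\rfloor$. Split the state into cells $x^{(0)},\dots,x^{(K)}\in\mathbb R^d$ and leftover coordinates. Let $\mathcal U$ map cell $j-1$ to cell $j$ by $U_j$, and let it annihilate cell $K$ and the leftover coordinates. Let $f_0$ be the vector $\mathbf e$ placed in cell $0$. With $\theta=1-r$ and $\zeta=7^{-K-1}$, define
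$$A=rI+\theta\,\mathcal U,\qquad B=\theta\zeta f_0,\qquad Q=I,\qquad R=1.\tag{8}$$

**Lemma 4.** The plant (8) belongs to $\mathcal A(2/\theta)$. Both $A$ and $A+BL^*$ are Schur stable. The part of $L^*$ acting on cell $K$ is $-\lambda v(U)^\top$, where $\lambda\ge\zeta^2/4$ does not depend on $U$.

*Proof.* Since $\|A\|\le1$, the zero input has value matrix $P_0=\sum_ir^i(A^i)^\top A^i$, and $0\preceq P^*\preceq P_0\preceq I/\theta$. Hence $\|H^*\|\le1+2r/\theta\le2/\theta$ and $\|L^*\|\le\zeta$.

We have $\rho(A)=r$ and $A+BL^*=rI+\theta(\mathcal U+\Delta)$ with $\|\Delta\|\le\zeta^2$. Since $\mathcal U^{K+1}=0$,
$$\|(\mathcal U+\Delta)^{K+1}\|\le(1+\zeta^2)^{K+1}-1<1.$$
Thus $\rho(\mathcal U+\Delta)<1$, and so $\rho(A+BL^*)<1$.

The vectors $f_j=\mathcal U^jf_0$, $0\le j\le K$, are orthonormal. Their span contains $B$ and is invariant under $A$ and $A^\top$. In this basis the restricted plant does not depend on $U$. The control problem splits, and $L^*=-\sum_j\lambda_jf_j^\top$ with coefficients independent of $U$.

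It remains to bound $\lambda=\lambda_K$. Subtracting the Riccati equation from the Lyapunov equation for $P_0$ gives
$$P_0-P^*=\sum_ir^i(A^i)^\top\Xi A^i,\qquad \Xi=\frac{r^2A^\top P^*BB^\top P^*A}{1+rB^\top P^*B}.$$
Here $\|\Xi\|\le\zeta^2$, so $\|P_0-P^*\|\le\zeta^2/\theta$. Moreover $Af_K=rf_K$ and $f_K^\top A^if_0=\binom iK\theta^Kr^{i-K}$. Since $r^2/(1+r+r^2)\ge1/7$,
$$f_0^\top P_0f_K=\sum_{i\ge K}\binom iK\theta^Kr^{3i-K}=\frac{r^{2K}}{\theta(1+r+r^2)^{K+1}}\ge\frac{7\zeta}{3\theta}.$$
Therefore $f_0^\top P^*f_K\ge2\zeta/\theta$. Finally $B^\top P^*B\le1$, and so
$$\lambda=\frac{r^2\theta\zeta\,f_0^\top P^*f_K}{1+rB^\top P^*B}\ge\frac{\zeta^2}4.\qquad∎$$

The next theorem covers two regimes.

- **(S) Short runs.** $N=1$ and $\sigma\le n^{-5}$. The inputs and $r\in[1/2,1)$ are arbitrary.
- **(L) Long runs.** $N\le2n$, $\sigma\le1$ and $1-r\le n^{-8}$. The inputs satisfy $|u_\tau|\le1/(1-r)$.

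**Theorem 1.** Let $m=1$ and $W=I$, and assume (S) or (L). Consider a $(k,b,l)$-design with accuracy $\varepsilon$ on $\mathcal A(2/(1-r))$.

1. Fix integers $k,t\ge1$. There is $c=c(k,t)>0$ such that, for large $n$, the conditions $\varepsilon\le n^{-6}$ and $l\le n^t$ imply
$$b\ge\frac{c\,n^{1+1/k}}{(\log n)^{t+4}}.$$
2. Fix $\gamma\in(0,1)$ and put $c=\gamma^2/200$. For large $n$, if $n^{-6}\le\varepsilon\le1/2$, $k\le c\log n/\log\log n$ and $b\le n^{1+(1-\gamma)/k}$, then
$$l\ge n^{\lfloor c\log(1/\varepsilon)/k\rfloor}.$$

Both statements hold even if accuracy is required only for stable plants whose optimal gain is stabilizing.

*Proof.* We first show that (8) is a chain when $K\le\log_2n$ and $n$ is large. Condition 1 of Definition 2 is Lemma 4. For condition 2, let group $j\ge1$ be cell $j$, whose next value has law
$$\mathcal N\bigl(rx^{(j)}+\theta U_jx^{(j-1)},I_d\bigr).$$
Group $0$ contains the other coordinates.

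Put $\beta=n^{-4}/N$ and $\mathcal X=\{x:\theta\|x\|\le\beta\}$. For $\|\mu\|\le\beta$, the standard Gaussian density $\varphi$ satisfies
$$\varphi(y-\mu)\ge\varphi(y)e^{-\beta\|y\|-\beta^2/2}.$$
The right side does not depend on $\mu$, and its integral is at least $1-\beta\sqrt d-\beta^2/2\ge1-\beta n$. So condition 3 holds with $\eta=\beta n$.

A standard Gaussian vector in $\mathbb R^n$ has norm at most $n$, except with probability $e^{-n}$. In regime (S) this gives $\|x_0\|\le n^{-4}$. In regime (L), $\|A\|\le1$ and $\|Bu\|\le1$ give $\|x_\tau\|\le N(n+1)\le\beta/\theta$ for all $\tau<N$, except with probability $Ne^{-n}$. This proves condition 4.

Since $2nNK\eta\le1/n$, condition (3) holds for large $n$ whenever $l\le n^t$ and $t\le\log n$. Also $\lambda/4\ge49^{-K-2}$. By Propositions 1 and 2, inequality (5) thus holds whenever
$$l\le n^t,\qquad t\le\log n,\qquad \varepsilon\le49^{-K-2},\qquad q\ge2,\qquad q^K\le d/400.\tag{9}$$

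For statement 1, take $q=2$ and the largest $h$ with $2^{kh+1}\le n/(1000\log_2n)$. Then $d\ge n/(2\log_2n)$ and $49^{K+2}\le(2^{K+2})^6\le n^6$, so (9) holds. Furthermore
$$2^h\ge\frac12\Bigl(\frac n{2000\log_2n}\Bigr)^{1/k},\qquad D\le(2h+1)^t.$$
Substitution in (5) gives the claim.

For statement 2, put $t=\lfloor c\log(1/\varepsilon)/k\rfloor$. The case $t=0$ is trivial. Suppose that $t\ge1$ and $l\le n^t$, and take
$$h=\lceil4/\gamma\rceil t\le5t/\gamma,\qquad q=\lfloor(d/400)^{1/K}\rfloor.$$
The choice of $c$ gives
$$K+2\le4kh\le\tfrac1{10}\log(1/\varepsilon),\qquad 4^h\le n^{\gamma/(4k)},\qquad 2^K\le4^{kh}\le n^{1/4}.$$
Hence (9) holds for large $n$.

We have $D\le2^hq^t$, $q\ge\frac12(d/400)^{1/K}$ and $(h-t)/K\ge(1-\gamma/2)/k$. Therefore
$$\frac{q^h}{D}\ge4^{-h}(d/400)^{(1-\gamma/2)/k}.$$
Inequality (5) now yields $b\ge n^{1+(1-3\gamma/4)/k}/\log^6n$. The restriction on $k$ gives $n^{\gamma/(4k)}\ge\log^{50}n$, so this contradicts $b\le n^{1+(1-\gamma)/k}$. ∎

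**Remark 4.** Some restriction on the information in one experiment is necessary. An experiment that determines the gain on its own could simply report it. The exponents in (S) and (L) have not been optimized.

### 3.4. Systems with multiplicative noise

Under multiplicative noise the Q-function has order $n^2$ parameters, while the map $\Pi$ has order $n^4$. Storing only the Q-function is then a substantial saving. The next theorem shows that a bounded number of rounds cannot achieve this saving with polynomial sample complexity.

**Theorem 2.** Fix $r\in[1/2,1)$, $\gamma\in(0,1)$ and integers $k,t_0\ge1$. There is a constant $a$ with the following property. For all large $n$ there are $m\le n$ and $W$ such that, with $N=1$ and $\sigma=\varepsilon=n^{-a}$, every $(k,b,l)$-design with accuracy $\varepsilon$ on $\mathcal M(6/(1-r))$ satisfies
$$l>\Bigl(\frac n{\sigma\varepsilon}\Bigr)^{t_0}\qquad\text{or}\qquad b\ge n^{2+(2-\gamma)/k}.$$

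*Proof.* Put $t=3t_0$, $h=\lceil8/\gamma\rceil t$, $K=kh+1$ and $a=2K+2$. None of these depends on $n$. Let $m=\lfloor n/(2K+3)\rfloor$ and $d=m^2$. Identify $\mathbb R^d$ with the space of $m\times m$ matrices, and let $X_0$ be the matrix corresponding to $\mathbf e$.

*The plant.* The state consists of vectors $p_0,p_0',\dots,p_K,p_K',\bar p\in\mathbb R^m$ and leftover coordinates. Apart from the additive noise, their next values are
$$p_K^+=u,\qquad (p_K')^+=\bar p,\qquad p_{j-1}^+=G_jp_j,\qquad (p_{j-1}')^+=G_j'p_j'\qquad(j\in[K]),$$
and all other coordinates are sent to zero.

The pairs $(G_j,G_j')$ are centred Gaussian and independent over $j$ and over time. Each of the two matrices has independent entries of variance $1/m$. Their cross-covariance is defined by
$$\mathbb E[G_j^\top XG_j']=m^{-2}U_j(X)\qquad\text{for all }X.$$
The cross-covariance matrix is a rearrangement of the entries of $m^{-2}U_j$. Its operator norm is at most $m^{-2}\|U_j\|_F=1/m$, so such a Gaussian law exists. The stage cost is
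$$2\|x\|^2+2p_0^\top X_0p_0'+\|u\|^2,$$
which gives $I\preceq W\preceq3I$.

*The gain.* Substitution in the Bellman equation shows that $P^*$ is block diagonal. Its form on $(p_j,p_j')$ is
$$\alpha_j(\|p_j\|^2+\|p_j'\|^2)+2p_j^\top X_jp_j',$$
where $\alpha_0=2$, $\alpha_j=2+r\alpha_{j-1}$ and $X_j=rm^{-2}U_j(X_{j-1})$. The optimal input minimizes $(1+r\alpha_K)\|u\|^2+2ru^\top X_K\bar p$. Hence
$$u=-\lambda\,v(U)\,\bar p,\qquad \lambda=\frac{r^{K+1}m^{-2K}}{1+r\alpha_K},$$
and $\lambda\ge4\varepsilon$ for large $n$.

Since $\Pi(I)\preceq I$, the zero input shows that $P^*\preceq3I/(1-r)$. Thus the plant belongs to $\mathcal M(6/(1-r))$. The optimal closed loop has no cycles among its cells, so it is also mean-square stable.

*The chain conditions.* Let group $j\ge1$ be $(p_{j-1},p_{j-1}')$. Its next value has law $\mathcal N(0,I+C_j)$, where $C_j\succeq0$ depends on $U$ only through $U_j$, and $\operatorname{tr}C_j\le\|x\|^2$. Its density is at least
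$$\det(I+C_j)^{-1/2}\varphi\ge e^{-\|x\|^2/2}\varphi.$$
So the family is an $(\eta,\lambda)$-chain with $\mathcal X=\{\|x\|\le\sigma n\}$ and $\eta=\sigma^2n^2$.

*The bound.* Suppose that $l\le(n/(\sigma\varepsilon))^{t_0}$. Then $l\le\sigma^{-t}$. For large $n$ we also have $2nK\eta\le\sigma$, so (3) holds. Apply Propositions 1 and 2 with $q=\lfloor(d/400)^{1/K}\rfloor$. Since $D\le2^hq^t$ and $(h-t)/K\ge(1-\gamma/4)/k$, we obtain
$$b\ge c\,d^{\,1+(1-\gamma/4)/k}$$
with $c>0$ independent of $n$. As $d$ has order $n^2$, the claim follows. ∎

## 4. Model-free designs and upper bounds

The designs in this section use only the first transition of each run, with $u_0\sim\mathcal N(0,\sigma^2I)$. They need no stabilizing gain, and they succeed with probability at least $3/4$. Gaussian moment identities give
$$\mathbb E\,\frac{x_1z_0^\top}{\sigma^2}=\mathbb E\Theta_0,\qquad \mathbb E\,\frac{(x_1^\top Px_1)(z_0z_0^\top-\sigma^2I)}{2\sigma^4}=\Pi(P).\tag{10}$$

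It suffices to approximate the last block column of $H^*$. Suppose that $\operatorname{col}(F_{12},F_{22})$ is within Frobenius distance $\delta\le1/2$ of that column. Then $\|F_{22}^{-1}\|\le2$. Since $\|L^*\|\le\kappa$, the gain $\hat L=-F_{22}^{-1}F_{12}^\top$ satisfies
$$\|\hat L-L^*\|_F=\bigl\|F_{22}^{-1}\bigl((F_{12}-H_{12}^*)^\top+(F_{22}-H_{22}^*)L^*\bigr)\bigr\|_F\le4\kappa\delta.\tag{11}$$

The first result is a routine consequence of value iteration. It shows that the plants of Section 3 become easy to learn when larger sums, or enough rounds of Q-function size, are allowed.

**Proposition 3.** Let $0<\varepsilon\le1/2$ and $\bar n=n\kappa/(\sigma\varepsilon)$. Accuracy $\varepsilon$ is attainable with $l\le\bar n^{O(1)}$ in each of the following cases, with absolute implied constants:

1. on $\mathcal A(\kappa)$, with $k=1$ and $b=O(n^2\log\bar n)$;
2. on $\mathcal M(\kappa)$, with $k=1$ and $b=O(n^4\log\bar n)$;
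3. on $\mathcal M(\kappa)$, with $k=O(\kappa\log\bar n)$ and $b=O(n^2\log\bar n)$.

*Proof.* Consider $F_0=W$ and $F_{i+1}=W+r\Pi(\mathcal P(F_i))+\Delta_i$, where the $\Delta_i$ are symmetric and $\|\Delta_i\|\le\delta\le1/2$. The map $\Pi\circ\mathcal P$ is monotone and homogeneous, and $-\delta W\preceq\Delta_i\preceq\delta W$. By induction, $I/2\preceq F_i\preceq(1+\delta)H^*$. If $F_i\succeq\alpha H^*$ with $0\le\alpha\le1-\delta$, then
$$F_{i+1}\succeq\alpha H^*+(1-\delta-\alpha)W\succeq\Bigl(\alpha+\frac{1-\delta-\alpha}\kappa\Bigr)H^*.$$
Hence $\|F_i-H^*\|\le\kappa\delta+\kappa(1-1/\kappa)^i$. By (11), it suffices to take $O(\kappa\log\bar n)$ steps with $\delta=\bar n^{-O(1)}$.

For $\|P\|\le2\kappa$, the statistics in (10) have second moments at most $\bar n^{O(1)}$. Apply Lemma 2. In case 1, estimate $[A\ \ B]$ once. In case 2, estimate $\Pi$ once on a basis of the symmetric matrices. Either estimate approximates $\Pi(P)$ uniformly over $\|P\|\le2\kappa$, so the iteration needs no more data. In case 3, estimate $\Pi(\mathcal P(F_i))$ in round $i+1$. ∎

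To reduce the sums to about the size of the gain, we use optimality conditions that are affine in the plant. Let $\Theta=[A\ \ B]$. On square-summable sequences $z=(z_0,z_1,\dots)$, define $\mathcal Wz=(Wz_0,Wz_1,\dots)$ and
$$\mathcal Cz=\bigl(z_0,\ E_1^\top z_1-\sqrt r\,\Theta z_0,\ E_1^\top z_2-\sqrt r\,\Theta z_1,\ \dots\bigr),\qquad \mathcal K(\Theta)=\begin{bmatrix}\mathcal W&\mathcal C^\top\\ \mathcal C&0\end{bmatrix}.$$
Uniform invertibility of such Karush–Kuhn–Tucker operators is familiar in predictive control [20]. We prove the version needed here.

**Lemma 5.** There is $\Gamma=\Gamma(\kappa)\ge2$ such that $\|\mathcal K(\Theta)\|\le\Gamma$ and $\|\mathcal K(\Theta)^{-1}\|\le\Gamma$ on $\mathcal A(\kappa)$. For $g_0\in\mathbb R^{n+m}$, the solution of
$$\mathcal K(\Theta)(z,y)=\bigl(0,(g_0,0,0,\dots)\bigr)\tag{12}$$
has first multiplier $y_0=-H^*g_0$.

*Proof.* Put $\bar L=\operatorname{col}(I,L^*)$ and $A_*=\sqrt r\,\Theta\bar L$. From (1),
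$$H^*\bar L=E_1P^*,\qquad P^*=\bar L^\top W\bar L+A_*^\top P^*A_*.$$
So $\|\bar L\|^2\le\kappa$, and $A_*$ contracts the norm defined by $P^*$ by the factor $\sqrt{1-1/\kappa}$. Also $r\|\Theta\|^2\le\kappa$, which bounds $\mathcal K$.

Given a square-summable sequence $g$, put $z_0=g_0$ and, for $j\ge1$,
$$x_j=\sqrt r\,\Theta z_{j-1}+g_j,\qquad z_j=\bar Lx_j.$$
Then $\mathcal Cz=g$, and Young's convolution inequality gives $\|z\|\le C(\kappa)\|g\|$. Thus $\mathcal C$ has a bounded right inverse, and $\mathcal C\mathcal W^{-1}\mathcal C^\top\succeq c(\kappa)I$ with $c(\kappa)>0$. Block elimination bounds $\mathcal K^{-1}$.

For $g=(g_0,0,\dots)$, take this $z$ together with $y_0=-H^*g_0$ and $y_j=-P^*x_j$. The first component of $\mathcal Wz+\mathcal C^\top y$ is $H^*g_0+y_0=0$. Component $j\ge1$ is $(H^*\bar L-E_1P^*)x_j=0$. So $(z,y)$ solves (12). ∎

Let $f$ have as its $m$ columns the right sides of (12), with $g_0$ ranging over the last $m$ coordinate vectors. The multiplier block $y_0$ of $\xi^*=\mathcal K(\Theta)^{-1}f$ is then $-\operatorname{col}(H^*_{12},H^*_{22})$. Define
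$$\Psi_{\Theta',\Theta''}(\xi)=\xi-\Gamma^{-2}\mathcal K(\Theta')\bigl(\mathcal K(\Theta'')\xi-f\bigr).$$
The following algorithm uses the standard fact that independent factors give an unbiased estimate of a product.

**Algorithm 1 (Model-free design in at most $k$ rounds).**

1. Take the least $j_0$ with $\Gamma\sqrt m\,(1-\Gamma^{-4})^{j_0}\le\varepsilon/(8\kappa)$. Put $p=\lceil j_0/k\rceil$ and $\xi=0$.
2. Repeat the following for $\lceil j_0/p\rceil$ rounds.
   - In each new experiment, make $2p$ runs and form their estimates $\hat\Theta_1,\dots,\hat\Theta_{2p}$ by the formula $x_1z_0^\top/\sigma^2$.
   - Within the experiment, compute $\Psi_{\hat\Theta_{2p},\hat\Theta_{2p-1}}\circ\cdots\circ\Psi_{\hat\Theta_2,\hat\Theta_1}(\xi)$.
   - Replace $\xi$ by the estimated mean of this quantity. Use Lemma 2 to obtain Frobenius error at most $\varepsilon/(8\kappa j_0)$, with failure probability at most $1/(4j_0)$.
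3. Read $-\operatorname{col}(F_{12},F_{22})$ from the block $y_0$ of $\xi$, and return $\hat L=-F_{22}^{-1}F_{12}^\top$.

**Theorem 3.** Fix $\kappa$. There is $C=C(\kappa)$ such that, for large $n$, $n^{-5}\le\sigma\le1$, $n^{-6}\le\varepsilon\le1/2$ and every $k\ge1$, Algorithm 1 has accuracy $\varepsilon$ on $\mathcal A(\kappa)$ with
$$b\le Cmn\log^3n,\qquad l\le n^{C(1+\log(m/\varepsilon)/k)}.$$

*Proof.* Implied constants depend only on $\kappa$. We have $p\le j_0=O(\log(m/\varepsilon))=O(\log n)$. So each experiment has at most $2n$ runs, and there are at most $\min\{k,j_0\}$ rounds.

Since $\mathcal K(\Theta)$ is self-adjoint, Lemma 5 shows that $\Psi_{\Theta,\Theta}$ is a contraction with factor $1-\Gamma^{-4}$. Its fixed point is $\xi^*$, and $\|\xi^*\|_F\le\Gamma\sqrt m$.

The composition in step 2 is affine in each $\hat\Theta_i$ separately. These estimates are independent and unbiased, so its mean is exactly $\Psi_{\Theta,\Theta}^p(\xi)$. If every round meets its error bound, all iterates stay within $\Gamma\sqrt m+1$ of $\xi^*$, and the last one satisfies
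$$\|\xi-\xi^*\|_F\le\frac\varepsilon{8\kappa}+j_0\cdot\frac\varepsilon{8\kappa j_0}=\frac\varepsilon{4\kappa}.$$
By (11), the gain then has error at most $\varepsilon$.

It remains to count bits and experiments. Each application of $\mathcal K$ extends the support of a sequence by at most one index. So all iterates are supported on a fixed set of $O(j_0mn)$ entries. Moreover,
$$\|\Psi_{\Theta',\Theta''}(\xi)\|_F+\|f\|_F\le\bigl(1+\|\mathcal K(\Theta')\|\bigr)\bigl(1+\|\mathcal K(\Theta'')\|\bigr)\bigl(\|\xi\|_F+\|f\|_F\bigr).$$
Since $\sigma\ge n^{-5}$, we have $\mathbb E(1+\|\mathcal K(\hat\Theta_i)\|)^2\le n^{O(1)}$. By independence, the entries to be averaged have second moments at most $n^{O(p)}$ as long as the earlier rounds have succeeded.

Lemma 2 therefore needs $n^{O(p)}$ experiments and $O(j_0mn\cdot p\log n)$ bits per round. The total failure probability is at most $1/4$. ∎

## 5. Examples

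### 5.1. Example 1: A fixed discount factor

Fix $r$ and consider $\mathcal A(2/(1-r))$ with
$$m=1,\qquad W=I,\qquad N=1,\qquad \sigma=n^{-5},\qquad b=n\log^4n.$$
Let $n$ be large, let $n^{-6}\le\varepsilon\le1/2$, and let
$$1\le k\le\frac1{800}\min\Bigl\{\log\frac1\varepsilon,\ \frac{\log n}{\log\log n}\Bigr\}.$$
Then $b\le n^{1+1/(2k)}$. Theorem 1 with $\gamma=1/2$ and Theorem 3 show that the least number of experiments for accuracy $\varepsilon$ is
$$l=n^{\Theta(\log(1/\varepsilon)/k)}.$$

At $\varepsilon=1/n$, a single step thus costs $n^{\Theta(\log n)}$ experiments. For polynomially many experiments, $O(\log n)$ rounds suffice and $\Omega(\log n/\log\log n)$ rounds are necessary.

### 5.2. Example 2: Long runs and a discount factor close to one

Take $m=1$, $W=I$, $\sigma=1$, $N=n+1$, $r=1-n^{-8}$ and $\varepsilon=1/n$, with inputs bounded by $n^8$. The runs are long enough for the rank condition of [1], and the class is $\mathcal A(2n^8)$.

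By Proposition 3, one round with $O(n^2\log n)$ bits and polynomially many experiments suffices. Its Gaussian probes exceed the input bound with negligible probability, so they can be saturated. By Theorem 1, any single-step design with at most $n^{2-\gamma}$ bits needs at least $n^{\lfloor\gamma^2(\log n)/200\rfloor}$ experiments. This holds whatever statistics it averages and whatever program it then solves.

## 6. Conclusion

For designs based on Monte-Carlo sums of weak experiments, a sample-efficient single step must in the worst case retain almost as many bits as a model. The threshold is about $n^2$ for additive noise and about $n^4$ for multiplicative noise. In the setting of Example 1, using $k$ rounds divides the exponent of the sample complexity by $k$, up to constants, and no design does better.

Two questions remain open. For $k\ge2$, it is not known whether the threshold $n^{1+1/k}$ in Theorem 1 can be raised to $n^{2-o(1)}$. The lower bounds also do not cover a fixed discount factor together with unit initial covariance.
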